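# Tight Degree and Running-Time Bounds for Diffusion Games on Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the utility bounds and the hardness result of Etesami and Başar can be improved for the single-seed competitive diffusion game on connected networks of bounded degree. We first show that any two-player table of market shares with zero diagonal is realized, up to an arbitrarily small error, on a set of nodes of a bipartite network of maximum degree three. For two players and maximum degree $\Delta\ge3$, we deduce that the bound $(n-1)/\Delta$ on equilibrium utilities is asymptotically tight, even when the pure equilibrium is unique. We also show that a $\Delta$-approximate pure equilibrium always exists, and that no smaller factor can be guaranteed. Next, we prove that finding a mixed equilibrium for two players is PPAD-complete. Finally, assuming the randomized Strong Exponential Time Hypothesis, we prove that for every fixed number $k\ge2$ of players, deciding whether a pure equilibrium exists takes time $n^{k+1-o(1)}$. This matches exhaustive search. Both hardness results hold on bipartite networks of maximum degree three.

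**Index Terms.** Competitive diffusion game, approximate Nash equilibrium, price of stability, PPAD-completeness, fine-grained complexity.

## I. Introduction

When rival products spread through a social network, the share that each one obtains depends on where all of them were introduced. The competitive diffusion game of Alon, Feldman, Procaccia and Tennenholtz [1] is a basic model of this situation. Each player selects a seed, and all types spread at the same speed. A node reached by two types at once turns gray and transmits nothing.

Much of the work on this game asks which networks admit a pure-strategy Nash equilibrium. Two players always have one on a tree [2], but not always on a network of diameter two [3]. Paths, cycles, grids and hypercubes are studied in [4], and chordal graphs in [5].

Etesami and Başar [6] obtained three results for general networks which are our starting point. First, with two players, a node that is strictly closer to one seed adopts the type of that seed. Second, in a two-player equilibrium on $n$ nodes, each player earns at least $n-1$ divided by the degree of the opponent's seed. Third, deciding whether an equilibrium exists is NP-hard. They also pointed to the equidistant nodes as the main difficulty, and asked which networks admit a two-player equilibrium.

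The hardness result was strengthened by Ito et al. [7], who proved W[1]-hardness in the number of players and NP-hardness on some restricted classes of weighted graphs. All of these reductions need an unbounded number of players. We are not aware of an earlier lower bound for a fixed number of players with one seed each, or for mixed equilibria of the single-seed game.

The closest earlier work on the role of degrees concerns the Voronoi game, in which tied nodes are shared. Gerbner et al. [8] proved the analogue of the degree bound for that game. They also constructed graphs of maximum degree three on which every position has a reply that wins almost all nodes. This does not by itself exclude good approximate equilibria, since a profile that splits the network evenly is always a 2-approximate equilibrium.

In this work we show that the equidistant nodes can be made to evaluate circuits on the positions of the seeds, and that degree three suffices to keep the players out of these circuits. Our networks are unweighted, connected and bipartite. We obtain the following results.

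- Any two-player table of shares with zero diagonal can be realized approximately on a set of nodes. Against these nodes, every other node earns essentially no more than the degree bound guarantees to a best reply (Theorem 1).
- For two players and maximum degree $\Delta\ge3$, the degree bound is asymptotically tight for both players at a unique equilibrium. The worst-case prices of anarchy and stability of pure equilibria are asymptotically $\Delta/2$ (Theorem 2).
- In the same setting, $\Delta$ is exactly the smallest factor for which approximate pure equilibria always exist (Theorem 3).
- Finding a mixed equilibrium for two players is PPAD-complete at maximum degree three (Theorem 4).
- For each fixed $k\ge2$ and maximum degree three, the exponent $k+1$ of exhaustive search for a pure equilibrium is optimal, unless the randomized Strong Exponential Time Hypothesis fails (Theorem 5).

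Degree three is the least possible in the last two results, since paths and cycles are solved in [4].

Section II states the model and the bounds of [6]. Section III shows how a network evaluates a circuit, and Section IV proves the realization theorem. Section V treats the degree bound and approximate equilibria. Sections VI and VII contain the two hardness results, and Section VIII concludes.

**Notations and Conventions:** We write $[k]=\{1,\dots,k\}$. A network $\mathcal G=(V,\mathcal E)$ is a simple undirected graph with $n\ge 2$ nodes, and $d(x,y)$ is the distance between $x$ and $y$. Games are played on connected networks. An equilibrium is in pure strategies unless it is called mixed. It is *strict* if every unilateral deviation lowers the deviator's utility.

## II. Competitive Diffusion Game

### A. Game Model

There are $k\ge2$ players, each with its own type. At time 0 every player places one seed. A node holding exactly one seed takes the type of that seed, and a node holding several turns gray. All other nodes are uninfected. At each later step, the uninfected nodes are updated simultaneously:

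- A node whose neighbors carry exactly one type adopts that type.
- A node whose neighbors carry two or more types turns gray.

Gray nodes carry no type, and typed or gray nodes never change. The utility of a player is the final number of nodes of its type. The social welfare is the sum of the utilities.

For two players, $U(a,b)$ denotes the utility of a player at $a$ against a player at $b$, and $u(a,b)=U(a,b)/n$ is its share.

**Definition 1.** A profile $(a,b)$ is an *$\alpha$-approximate equilibrium* if $U(x,b)\le\alpha U(a,b)$ and $U(x,a)\le\alpha U(b,a)$ for all $x\in V$.

### B. Distance and Degree Bounds

Let $V_{ab}=\{v: d(a,v)<d(b,v)\}$.

**Lemma 1** ([6, Lemma 1]). *In the two-player game with seeds $a$ and $b$, every node of $V_{ab}$ adopts the type of $a$.*

Every node other than $a$ lies in $V_{ba}$ for some neighbor $b$ of $a$. Hence

$$\max_{b \text{ adjacent to } a}|V_{ba}|\ \ge\ \frac{n-1}{\deg(a)}. \tag{1}$$

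This gives the degree bound [6, Theorem 4]: at every equilibrium $(a,b)$,

$$U(b,a)\ge\frac{n-1}{\deg(a)},\qquad U(a,b)\ge\frac{n-1}{\deg(b)}. \tag{2}$$

## III. Diffusion Game over Layered Networks

In this section we describe networks on which the first wave of the diffusion can be computed layer by layer. The number of players is arbitrary.

**Definition 2.** A *layered network* has a map $\ell:V\to\{0,1,2,\dots\}$ such that every edge joins consecutive layers, and every node $v$ with $\ell(v)>0$ has a neighbor in layer $\ell(v)-1$. Such neighbors are the *predecessors* of $v$. The nodes of layer 0 are the *terminals*.

A layered network is bipartite and satisfies $d(x,y)\ge|\ell(x)-\ell(y)|$.

Fix a profile. We give each node a *value*, which is either a type or 0. The value of a terminal is its type at time 0, or 0 if it has none. Any other node has value $c$ if $c$ is the only type among the values of its predecessors, and value 0 if there is no such type. A node is *settled* if some predecessor has a nonzero value.

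A seed that is not at a terminal is called *stray*. A node $v$ is *clean* if $d(x,v)>\ell(v)$ for every stray seed $x$. Predecessors of clean nodes are clean.

As in [8], we use long paths in place of weights. A *market* at a nonterminal $v$ is a pendant path attached to $v$ and running through the layers above it. A stray seed $x$ *spoils* this market if $x$ lies in it or $d(x,v)\le\ell(v)$.

**Lemma 2.** *A clean node $v$ is uninfected before time $\ell(v)$, and it has type $c$ at time $\ell(v)$ if and only if its value is $c$. An unspoiled market at a settled node $v$ is won entirely by type $c$ if $v$ has value $c$, and stays uninfected if $v$ has value 0.*

*Proof.* We use induction on $\ell(v)$. For terminals the claim holds by definition. Let $v$ be clean with $\ell(v)\ge1$, so that $v$ holds no seed.

Suppose that a neighbor $y$ of $v$ has a type at some time $t\le\ell(v)-1$. Then $y$ is within distance $t$ of a seed $x$, and so $d(x,v)\le\ell(v)$. Thus $x$ is a terminal, which gives $\ell(y)\le t$. This forces $t=\ell(v)-1$ and makes $y$ a predecessor.

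Consequently $v$ is uninfected before time $\ell(v)$. By induction, the types that it sees in the step to time $\ell(v)$ are exactly the nonzero values of its predecessors. This proves the first assertion.

If $v$ is settled, it therefore adopts its value or turns gray at time $\ell(v)$. A market that contains no seed can be reached only through $v$, and the second assertion follows. ∎

A node whose two predecessors have values $x$ and $y$ has the value

$$x\oplus y=\begin{cases}x,& y\in\{0,x\},\\ y,& x=0,\\ 0,&\text{otherwise.}\end{cases}$$

**Definition 3.** A *diffusion circuit* is an acyclic circuit in which every gate has two incoming wires and computes $\oplus$. Its *outputs* are designated gates without outgoing wires. A gate is *settled* if one of its incoming wires is nonzero.

The operation $\oplus$ is not associative, so $\bigoplus$ will denote evaluation along a balanced binary tree. If exactly one type occurs in a list, $\bigoplus$ returns that type. If the list has exactly two nonzero entries and they differ, $\bigoplus$ returns 0.

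We also use the operation

$$x\triangleright y=(y\oplus x)\oplus x.$$

If $x=0$, this equals $y$. If $x\ne0$, then $y\oplus x\in\{0,x\}$, so it equals $x$. A balanced tree of these operations finds the first, or the last, nonzero entry of a list in linear size and logarithmic depth. It returns 0 on an all-zero list.

**Lemma 3.** *A diffusion circuit with $g$ inputs and gates in total, and depth $h\ge1$, can be laid out as a layered network of maximum degree at most three with $O(gh\log g)$ nodes. The inputs become the terminals and have degree at most one. Each gate becomes a node whose two predecessors carry the values of its incoming wires, and the outputs have degree two.*

*Proof.* Let $r=\lceil\log_2(2g)\rceil+2$, and place each input or gate of depth $j$ in layer $rj$. If it has outgoing wires, give it one neighbor in the next layer. Make this neighbor the root of a binary tree of depth at most $r-2$, with one leaf for each outgoing wire.

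These leaves lie below layer $r(j+1)$. Join each leaf to the target of its wire by a new path through the intermediate layers. Every added node has one predecessor and copies its value. There are at most $2g$ wires, and each uses $O(rh)$ nodes. ∎

## IV. Realization of Two-Player Games over Sparse Networks

In this section we show that the nodes left undecided by Lemma 1 can produce any table of shares.

**Definition 4.** A *share matrix* with denominator $q$ is an $N\times N$ matrix $M$, with $N\ge2$ and entries in $\{0,\frac1q,\dots,1\}$, such that $M_{ii}=0$ and $M_{ij}+M_{ji}\le1$ for all $i,j$.

**Lemma 4.** *For every share matrix $M$, one can construct in time polynomial in $N$ and $q$ a diffusion circuit with inputs $z_1,\dots,z_N$ and $q$ outputs. Every input has a directed path to every output, and:*

*(a) If $z_i$ and $z_j$ are different types and all other inputs are 0, then all outputs are settled, and exactly $qM_{ij}$ of them have value $z_i$.*

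*(b) If exactly one input is nonzero, then all outputs have its value.*

*Proof.* Let $F$ and $L$ be the first and last nonzero inputs. For $i\ne j$ define

$$\bar z_i=\bigoplus_{t\ne i}z_t,\qquad e_{ij}=z_i\oplus\big((\bar z_i\oplus z_j)\oplus\bar z_j\big).$$

Suppose that exactly two inputs are nonzero and that they differ. Then $\bar z_i$ is the other type when $z_i\ne0$, and $\bar z_i=0$ when $z_i=0$. There are three cases.

- If $z_i,z_j\ne0$, then $e_{ij}=z_i\oplus(z_j\oplus z_i)=z_i$.
- If $z_j=0$, then $e_{ij}=z_i\oplus\bar z_i=0$.
- If $z_i=0$, then $e_{ij}=z_j\oplus\bar z_j=0$.

For each pair $\{i,j\}$, choose disjoint sets $J_{ij},J_{ji}\subseteq[q]$ of sizes $qM_{ij}$ and $qM_{ji}$. For $r\in[q]$, let

$$o_r=\bigoplus_{(i,j):\ r\in J_{ij}}e_{ij},$$

where an empty list is replaced by $F\oplus L$, which is 0 here. The $r$th output is

$$(o_r\triangleright F)\oplus(o_r\triangleright L).$$

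In the situation of (a), $o_r$ equals $z_i$ for $r\in J_{ij}$, equals $z_j$ for $r\in J_{ji}$, and is 0 otherwise. If $o_r\neq0$, both wires entering the output carry $o_r$. If $o_r=0$, they carry the two different types $F$ and $L$. This proves (a).

Every input has a path to every output through $F$. When only one type is present, $\oplus$ acts as a logical OR, which proves (b). ∎

It remains to make positions inside the circuit unattractive. In [6, Lemma 2] the players are confined to a set of nodes by attaching many new neighbors to each of them. To keep the degrees bounded, we instead replicate the whole circuit.

**Theorem 1.** *Let $M$ be an $N\times N$ share matrix with denominator $q$, let $\Delta\ge3$, and let $\epsilon>0$. In time polynomial in $N,q,\Delta$ and $1/\epsilon$, one can construct a connected bipartite network of maximum degree $\Delta$, with terminals $s_1,\dots,s_N$ of degree $\Delta$, such that:*

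*(a) $|u(s_i,s_j)-M_{ij}|\le\epsilon$ for all $i,j$.*

*(b) $u(s_i,x)\ge1-\frac1\Delta-\epsilon$ and $u(x,s_i)\le\frac1\Delta+\epsilon$ for every $i$ and every nonterminal $x$.*

*Proof.* Lay out the circuit of Lemma 4 by Lemma 3, and attach a market of $W$ nodes to each output. Take $\Delta$ disjoint copies of this graph, which we call *sheets*. Add new nodes $s_1,\dots,s_N$, and join $s_i$ to the $i$th input of every sheet.

The result is a layered network with terminals $s_1,\dots,s_N$ and the required degrees. It is connected, because every node has a path down to a terminal and every terminal has a path up to every output. Let $m$ be the number of nodes outside the markets. Take $W=\lceil m/\epsilon\rceil$, so that $m\le\epsilon n$.

For $i=j$, part (a) is immediate. For $i\ne j$ there is no stray seed, and Lemmas 2 and 4(a) give

$$M_{ij}(n-m)\le U(s_i,s_j)\le M_{ij}(n-m)+m.$$

This proves (a).

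Now let the seeds be $s_i$ and a nonterminal $x$. A path from $x$ to a node $v$ of another sheet passes through a terminal, so its length is at least $1+\ell(v)$. Thus $x$ spoils no market outside its own sheet. By Lemmas 2 and 4(b), $U(s_i,x)\ge(1-\frac1\Delta)(n-m)$. The two shares sum to at most one, so (b) follows. ∎

**Remark 1.** Every market node is equidistant from all terminals. When both seeds are at terminals, Lemma 1 therefore decides at most $\epsilon n$ nodes, whatever $M$ is.

## V. Tightness of the Degree Bound

In this section we consider two players on networks of maximum degree $\Delta$. Suppose that an equilibrium exists. The *price of anarchy* is the optimal welfare divided by the welfare of the worst equilibrium, and the *price of stability* uses the best equilibrium instead. By (2), both are at most $\frac\Delta2\cdot\frac n{n-1}$.

**Theorem 2.** *For every $\Delta\ge3$ and $\epsilon>0$, there are arbitrarily large connected bipartite networks of maximum degree $\Delta$ with optimal two-player welfare $n$ and exactly one equilibrium, up to exchanging the players. In this equilibrium both seeds have degree $\Delta$, and both shares are at most $\frac1\Delta+\epsilon$. Hence (2) is asymptotically tight, and so is the bound $\Delta/2$ for both prices.*

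*Proof.* Choose a rational $\delta>0$ with $4\delta\le\min\{\epsilon,\frac16\}$. Apply Theorem 1 with accuracy $\delta$, $N=2$, and $M_{12}=M_{21}=\frac1\Delta+3\delta$. The network has at least $1/\delta$ nodes.

Against one terminal, the other terminal earns a share between $\frac1\Delta+2\delta$ and $\frac1\Delta+4\delta$. Every other node earns at most $\frac1\Delta+\delta$. Hence each terminal is the unique best reply to the other.

If both seeds are at nonterminals, some player has a share of at most $\frac12$. That player obtains at least $\frac23-\delta>\frac12$ by moving to a terminal. So there is no further equilibrium.

Finally, no node of a bipartite network is equidistant from two adjacent nodes. By Lemma 1, adjacent seeds have welfare $n$. ∎

The argument behind (2) also gives approximate equilibria when no exact one exists. The next theorem shows that the factor it gives is optimal.

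**Theorem 3.** *Let $\Delta\ge3$, and consider the two-player game.*

*(a) Every connected network of maximum degree at most $\Delta$ has a $\Delta$-approximate equilibrium, and one can be found in time $O(n|\mathcal E|)$.*

*(b) For every $\epsilon>0$ there is a connected bipartite network of maximum degree $\Delta$ in which, for all nodes $a$ and $b$,*

$$\max_x u(x,b)\ge1-\epsilon,\qquad \min\{u(a,b),u(b,a)\}\le\frac1\Delta+\epsilon. \tag{3}$$

*In particular, for every $\alpha<\Delta$ some such network has no $\alpha$-approximate equilibrium.*

*Proof.* (a) Let $a$ minimize $\sum_v d(a,v)$. By (1), it has a neighbor $b$ with $|V_{ba}|\ge(n-1)/\Delta$. Since $a$ and $b$ are adjacent,

$$0\le\sum_v\big(d(b,v)-d(a,v)\big)=|V_{ab}|-|V_{ba}|.$$

By Lemma 1, both players earn at least $(n-1)/\Delta$ at $(a,b)$. No deviation earns more than $n-1$. A breadth-first search from every node finds $a$ and $b$.

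(b) Apply Lemmas 4 and 3 with $N=3$, $q=1$, $M_{12}=M_{23}=M_{31}=1$, and all other entries 0. Attach a market to the output, and call the resulting graph $H$.

Let $T$ be a rooted tree whose internal nodes have degree $\Delta$ and whose leaves all have the same positive depth. Choose it with at least $2/\epsilon$ leaves. Take three copies of $T$, with nodes $(i,t)$ for $i\in[3]$ and $t\in T$. For each leaf $w$ of $T$, take a copy $H_w$ of $H$ and join $(i,w)$ to its $i$th input.

The resulting network $\mathcal G$ is connected and has maximum degree $\Delta$. We make the markets long enough that at most $\epsilon n/2$ nodes lie outside them.

Let $T^+$ be $T$ with a long path attached to every leaf. Define $\pi:\mathcal G\to T^+$ by sending $(i,t)$ to $t$, and layer $j$ of $H_w$ to the $(j+1)$st node of the path at $w$. This map sends edges to edges, so $\mathcal G$ is bipartite and $\pi$ does not increase distances. For a market node $v$ of $H_w$, we can walk from $(i,t)$ to $(i,w)$ in the $i$th tree and then climb through $H_w$. Therefore

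$$d\big((i,t),v\big)=d_{T^+}\big(t,\pi(v)\big)\quad\text{for every market node } v. \tag{4}$$

To prove the first inequality in (3), we consider two cases.

- *$b=(j,t)$ is a tree node.* Reply with $x=(i,t)$, where $M_{ij}=1$. The map $v\mapsto d_{T^+}(t,\pi(v))$ makes $\mathcal G$ a layered network with terminals $(1,t),(2,t),(3,t)$. Every other tree node has a single predecessor, which lies in its own tree. The gates of each $H_w$ keep their predecessors. Hence each $H_w$ receives the values of the three terminals as its inputs. By Lemmas 2 and 4(a), $x$ wins every market.
- *$b$ lies in some $H_w$.* Reply with $x=(1,w)$. Every path from $b$ to a market outside $H_w$ passes through a node $(i,w)$. By (4) and Lemma 1, $x$ wins all of these markets. Its share is at least $(1-\epsilon/2)^2\ge1-\epsilon$.

For the second inequality, it suffices to find a player who wins at most a fraction $1/\Delta$ of the market nodes. Deleting the root splits $T^+$ into $\Delta$ parts. We call their preimages under $\pi$ the *branches*. A branch is *free* if it contains no seed.

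Any leaf of a free branch can be sent to any other such leaf by an automorphism of $T$ that fixes the root and the non-free branches pointwise. This induces an automorphism of $\mathcal G$ that fixes both seeds. Moreover, a market without a seed is won entirely by one player or by nobody. Hence all markets in free branches have the same outcome, and some player wins no part of them. If at most one branch contains a seed, we are done.

Suppose then that $a$ and $b$ lie in different branches. Let $t_a$ and $t_b$ be their distances to the set of the three roots, and assume $t_a\le t_b$. For a market node $v$, let $\rho(v)$ be the depth of $\pi(v)$ in $T^+$. For $x\in\{a,b\}$, equation (4) gives

$$\begin{aligned} d(x,v)&=t_x+\rho(v) &&\text{if $v$ is outside the branch of $x$,}\\ d(x,v)&\le t_x+\rho(v)-2 &&\text{if $v$ is inside the branch of $x$.}\end{aligned}$$

For the second line, follow a shortest path from $x$ to a root, stop one step early, and apply (4) at that node.

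If $t_a<t_b$, Lemma 1 gives $a$ all markets outside the branch of $b$. If $t_a=t_b$, it gives each player all markets of its own branch, and the player who wins no free market wins only these. This proves (3).

By (3), every profile has a player with share at most $\frac1\Delta+\epsilon$ who can obtain at least $1-\epsilon$ by deviating. The last statement follows by taking $\epsilon$ small. ∎

## VI. PPAD-Hardness of Finding a Mixed-Strategy Nash Equilibrium

In this section we turn to mixed equilibria, which always exist. We use the theorem of Chen, Deng and Teng [9] that the following problem is PPAD-hard. Given a $p\times p$ bimatrix game $(R,C)$ with entries in $[0,1]$, find mixed strategies from which neither player can gain more than $1/p$ by deviating.

The reduction applies Theorem 1 to the standard symmetrization of $(R,C)$. We duplicate every strategy, so that the zero utility of colliding seeds has little effect.

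**Theorem 4.** *Finding a mixed-strategy Nash equilibrium of the two-player single-seed diffusion game is PPAD-complete, even on connected bipartite networks of maximum degree three.*

*Proof.* The utility matrix can be computed in polynomial time, so the problem is in PPAD [10].

Given $(R,C)$, let $K=241p$ and round all entries down to multiples of $1/K$. Create $K$ *twins* of every row and of every column, for a total of $N=2pK$ indices. Define an $N\times N$ matrix $Y$ as follows. If $s$ is a twin of row $i$ and $t$ is a twin of column $j$, set

$$Y_{st}=1+R_{ij},\qquad Y_{ts}=1+C_{ij}.$$

All other entries of $Y$ are 0. Put $M_{ss}=0$, and $M_{st}=\frac25+\frac1{20}Y_{st}$ for $s\ne t$. This is a share matrix with denominator $20K$.

Apply Theorem 1 with $\Delta=3$ and $\epsilon=1/K$, and identify the indices with the terminals. Let $(\sigma,\tau)$ be a mixed equilibrium of the resulting diffusion game.

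We first show that only terminals are played. Let $\sigma'$ and $\tau'$ be the two strategies conditioned on the nonterminals, whenever these are defined. If both are defined, then $u(\sigma',\tau')+u(\tau',\sigma')\le1$, so we may assume $u(\sigma',\tau')\le\frac12$. If only one is defined, we may assume it is $\sigma'$. Compare $\sigma'$ with the uniform distribution $\mu$ on the terminals.

- Against any terminal, $\mu$ earns at least $\frac25(1-\frac1N)-\epsilon>\frac13+\epsilon$, while $\sigma'$ earns at most $\frac13+\epsilon$.
- Against $\tau'$, if it is defined, $\mu$ earns at least $\frac23-\epsilon>\frac12$, while $\sigma'$ earns at most $\frac12$.

Thus $\mu$ is strictly better than $\sigma'$ against $\tau$. This is impossible, since $\sigma'$ is supported on best replies. So $\sigma$ and $\tau$ are supported on the terminals.

For every terminal $s$, Theorem 1(a) now gives

$$-\epsilon-\tau_s\ \le\ u(s,\tau)-\tfrac25-\tfrac1{20}(Y\tau)_s\ \le\ \epsilon.$$

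Twins have the same value of $Y\tau$, and every class of twins has a member $t$ with $\tau_t\le1/K$. Hence

$$(Y\tau)_s\ge\max_t\,(Y\tau)_t-\frac{60}K\quad\text{whenever }\sigma_s>0. \tag{5}$$

The same holds with $\sigma$ and $\tau$ exchanged.

By the symmetry between rows and columns, we may assume that $\tau$ puts mass $y\ge\frac12$ on twins of columns. Let $x$ be the mass that $\sigma$ puts on twins of rows. The entry of $Y\sigma$ is at most $2x$ at a twin of a column, and at least $1-x$ at a twin of a row. So (5) gives $2x\ge1-x-60/K$, and therefore $x\ge\frac14$.

Let $\xi$ be the distribution on rows obtained by conditioning $\sigma$ on twins of rows. Define $\eta$ on columns from $\tau$ in the same way. At a twin of row $i$, the entry of $Y\tau$ is $y(1+(R\eta)_i)$. At a twin of column $j$, the entry of $Y\sigma$ is $x(1+(C^{\mathsf T}\xi)_j)$.

By (5), every strategy used by $\xi$ or $\eta$ is within $240/K$ of a best reply in the rounded game. In the original game it is within $241/K=1/p$ of a best reply. ∎

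## VII. Time Needed to Decide the Existence of Nash Equilibrium

In this section the number $k\ge2$ of players is fixed, and hidden constants may depend on it. One profile can be evaluated in time $O(|\mathcal E|)$. Tabulating all profiles and best replies therefore decides the existence of an equilibrium in time $O(n^k|\mathcal E|)$. For bounded degree this is $O(n^{k+1})$.

We prove a matching lower bound in two stages. Lemma 5 embeds a game whose payoffs are computed by a shallow Boolean circuit into a network of nearly the same size as the circuit. Theorem 5 applies it to a game in which the $k$ players select $k$ vectors and the circuit searches for one more.

**Lemma 5.** *Let $\Gamma$ be a $k$-player game with nonempty strategy sets $S_i\subseteq\{0,1\}^\lambda$ of size at most $N$. Suppose that each payoff $\gamma_i\in\{0,1,2\}$ is the sum of two output bits of a Boolean circuit $\Phi$, which has depth $h$ and $g\ge1$ AND, OR and NOT gates of fan-in at most two. Let $Z=N\lambda+g$. One can construct, in time nearly linear in its size, a connected bipartite network of maximum degree three with $O\big(Z(h+\log Z)\log Z\big)$ nodes such that:*

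*(a) If the $k$-player diffusion game has an equilibrium, then $\Gamma$ has an equilibrium.*

*(b) If $\Gamma$ has a strict equilibrium, then the $k$-player diffusion game has an equilibrium.*

*Proof.* The terminals form $k$ disjoint *blocks*, and block $i$ has one terminal for each element of $S_i$. A profile is *proper* if every block holds exactly one seed. A proper profile encodes a profile of $\Gamma$.

Write $z_s$ for the value of terminal $s$. Let $F_i$ and $L_i$ be the first and last nonzero values in block $i$. We build several separate diffusion circuits, called *modules*.

*Pair modules.* For each ordered pair $(i,j)$ with $i\ne j$, one module reads blocks $i$ and $j$ and has the single output

$$(F_i\triangleright F_j)\oplus(L_i\triangleright L_j).$$

Call block $i$ the *deciding block* of this module if it contains a typed terminal, and otherwise call block $j$ the deciding block. If the deciding block has exactly one typed terminal, the output has its type. If it has several, their types differ, so the output is settled with value 0.

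*The payoff module.* This module reads all blocks. We specify its behavior only on proper profiles, where $c_i=F_i$ is the type of the player in block $i$. For a Boolean value $\psi$, let $c[\psi]$ denote $c$ if $\psi$ is true and 0 otherwise. For distinct types $c$ and $c'$,

$$c[\psi]\oplus c[\chi]=c[\psi\vee\chi],\qquad c[\psi]\oplus c'=c'[\neg\psi]. \tag{6}$$

It follows that

$$\big((c_1[\psi]\oplus c_2)\oplus(c_1[\chi]\oplus c_2)\big)\oplus c_1=c_1[\psi\wedge\chi].$$

Following the usual dual-rail method [11], we represent $\psi$ by the two wires $c_1[\psi]$ and $c_1[\neg\psi]$. Negation exchanges the two wires. By De Morgan's laws, each gate of $\Phi$ is simulated by a constant number of $\oplus$ gates.

To produce the inputs of $\Phi$, let $\psi$ be the statement that a given bit of the strategy in block $i$ has a given value. Applying $\bigoplus$ to the values $z_s$ of the terminals of block $i$ for which $\psi$ holds gives $c_i[\psi]$. If there are no such terminals, we use $c_1\oplus c_2=0$. For $i\ne1$, (6) converts this wire into $c_1[\neg\psi]$. Doing this for both values of the bit gives both wires.

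Finally, let $\psi$ be one of the two output bits for $\gamma_i$. For $i=1$ the wire $c_i[\psi]$ is already present, and for $i\ne1$ it equals $c_1[\neg\psi]\oplus c_i$. Choose any $j\ne i$, and create the output

$$c_i\oplus\big(c_i[\psi]\triangleright c_j\big).$$

This output is settled and has value $c_i[\psi]$.

*The network.* Let $\nu=1+\lceil\log_2(2k)\rceil$. Lay out every module by Lemma 3, shifted so that its inputs lie in layer $2\nu+1$.

Each terminal $s$ is read by $2k-1$ modules, and it is connected to them by a *feeder*. The feeder starts with a node in layer 1 adjacent to $s$. This node is the root of a binary tree with $2k-1$ leaves, all in layers at most $\nu$. Each leaf is continued by a path up to layer $2\nu$, and the end of this path is joined to the input for $s$ of one module.

The feeders and modules together form a sheet. We take three sheets on the same terminals. The result is a layered network of maximum degree three, which is connected through the pair modules. Each module has $O(Z)$ gates and depth $O(h+\log Z)$, so the number of nodes so far is

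$$m=O\big(Z(h+\log Z)\log Z\big).$$

Attach a *small market* of $m$ nodes to each of the $6k$ outputs of the payoff modules. There are now $m'=(6k+1)m$ nodes. Attach a *large market* of $W=m'+1$ nodes to the output of every pair module. Markets are regarded as parts of their modules. With $\kappa=3(k-1)$, we have

$$n=k\kappa W+m'<(k\kappa+1)W. \tag{7}$$

By Lemma 2, in a proper profile the player in block $i$ earns

$$\kappa W+3m\gamma_i+\theta\qquad\text{for some }0\le\theta\le m. \tag{8}$$

*The effect of a stray seed.* We claim that a stray seed $x$ can spoil a market of a module only if it lies in that module or in a feeder joined to it. This is clear if $x$ lies in the market. Otherwise there is a path of length at most $\ell(v)$ from $x$ to the output $v$.

This path contains no terminal, since otherwise its length would be at least $1+\ell(v)$. It also meets no other module. Indeed, deleting layers $0,\dots,\nu$ separates the modules from one another, so a path from another module to $v$ has length at least

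$$(\nu+1)+(\ell(v)-\nu)>\ell(v).$$

Distinct feeders are not adjacent, and the claim follows.

Give a stray seed the *home* $i$ if it lies in a pair module $(i,j)$ or in the feeder of a terminal of block $i$. If it lies in a payoff module, give it the home 1. By the claim, a stray seed can spoil a large market only if that market is in the seed's own sheet and its pair contains the seed's home.

*Proof of (a).* Fix an equilibrium and one player. Suppose that $r$ of the other $k-1$ seeds are stray, and that $e$ blocks contain none of these $k-1$ seeds. Then $k-e\le k-1-r$, that is, $r\le e-1$. So one of the $e$ empty blocks, say block $i$, is the home of none of the $r$ stray seeds.

Let the player move to a terminal of block $i$. In each sheet, its type becomes the value of all $k-1$ outputs $(i,j)$. It also becomes the value of the $e-1$ outputs $(j,i)$ for which block $j$ is empty. A stray seed with home $j\ne i$ spoils at most two of the corresponding markets, namely $(i,j)$ and $(j,i)$ in its own sheet. By Lemma 2, the player wins at least

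$$\kappa+3(e-1)-2r\ \ge\ \kappa+e-1$$

large markets. Its equilibrium utility is therefore at least $(\kappa+e-1)W$.

In particular, every player earns at least $\kappa W$. By (7), no player then earns $(\kappa+1)W$ or more. Hence $e=1$ and $r=0$ for every player. Thus no seed is stray, and any $k-1$ of the seeds lie in distinct blocks.

For $k\ge3$, this says that the profile is proper. For $k=2$, two seeds in the same block would win no large market and would each earn at most $m'<W$. So the profile is proper in this case too.

If a player of $\Gamma$ could improve on the encoded profile, then by (8) the corresponding move within its block would gain at least $3m-m>0$. So the encoded profile is an equilibrium of $\Gamma$.

*Proof of (b).* Take a proper profile that encodes a strict equilibrium of $\Gamma$. Every player earns at least $\kappa W$. Moving onto another seed earns 0. The player in block $i$ has three other kinds of deviation.

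- *To another terminal of block $i$.* The payoff $\gamma_i$ drops by at least one, so by (8) the utility drops.
- *To a terminal of another block.* Block $i$ becomes empty. In every pair module, the deciding block holds either two typed terminals or the seed of a single other player. The deviator wins no large market and earns at most $m'<\kappa W$.
- *To a nonterminal.* In every pair module, the deciding block holds the seed of a single other player. The deviator spoils at most $2(k-1)$ large markets, and all the others go to other players. It earns at most $2(k-1)W+m'<\kappa W$.

Hence the profile is an equilibrium. ∎

The *randomized Strong Exponential Time Hypothesis* (SETH) [12], [14] states that for every $\delta>0$ there is an $r$ such that no bounded-error randomized algorithm solves $r$-SAT on $v$ variables in time $O(2^{(1-\delta)v})$.

In the *$(k+1)$-orthogonal vectors problem*, we are given nonempty sets $X_1,\dots,X_{k+1}\subseteq\{0,1\}^D$ of size at most $N$. We must decide whether one vector can be chosen from each set so that their coordinatewise product is zero. Under SETH, no bounded-error randomized algorithm solves this problem in time $N^{k+1-\epsilon}\,\mathrm{poly}(D)$ for any $\epsilon>0$ [13], [14].

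**Theorem 5.** *Assume the randomized SETH, and fix $k\ge2$ and $\epsilon>0$. No bounded-error randomized algorithm decides in time $O(n^{k+1-\epsilon})$ whether the $k$-player single-seed diffusion game has a pure-strategy Nash equilibrium, even on connected bipartite networks of maximum degree three.*

*Proof.* We may assume $\epsilon\le1$. Given $X_1,\dots,X_{k+1}$, let player $i$ of $\Gamma$ choose a vector $x_i\in X_i$ and a bit $b_i$. A profile is then a string of $\Lambda=k(D+1)$ bits. Call it *extendable* if some $x_{k+1}\in X_{k+1}$ completes $x_1,\dots,x_k$ to a solution.

Lemma 5(b) requires a strict equilibrium, which we obtain by the isolation method of Valiant and Vazirani [15]. Choose $t$ uniformly from $\{2,\dots,\Lambda+1\}$, and choose a uniformly random affine map $\varphi:\mathbb F_2^\Lambda\to\mathbb F_2^t$. Call a profile *good* if it is extendable and $\varphi$ maps it to zero.

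Suppose that an extendable profile exists. With probability at least $1/\Lambda$, the choice of $t$ makes the expected number $\mu$ of good profiles lie in $[\frac14,\frac12]$. The values of $\varphi$ are uniform and pairwise independent. For such $t$, there is therefore exactly one good profile with probability at least $\mu-\mu^2\ge\frac18$.

Define the payoffs of $\Gamma$ as follows.

- At a good profile, every player receives 2.
- At any other profile, player 1 receives 1 if $b_1=b_2$, and player 2 receives 1 if $b_1\ne b_2$. All other payoffs are 0.

At a profile that is not good, one of the first two players receives 0 and gains by changing its bit. So $\Gamma$ has no equilibrium if there is no good profile. If there is exactly one good profile, it is a strict equilibrium.

The payoffs are computed by a Boolean circuit of size $O(ND+D^2)$ and depth $O(\log(2ND))$, which tests all vectors of $X_{k+1}$ in parallel and evaluates $\varphi$. Since we may assume $N\le2^D$, Lemma 5 gives a network with $n\le N\,\mathrm{poly}(D)$ nodes.

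If the instance has no solution, this network never has an equilibrium. If the instance has a solution, the network has an equilibrium with probability at least $1/(8\Lambda)$.

Suppose that an algorithm as in the statement exists. Generate $16\Lambda$ independent networks, and run the algorithm on each, with its error probability reduced to $1/(100\Lambda)$ by repetition. Accept if it reports an equilibrium on any of them. This decides the instance with error probability below $\frac13$ in time $N^{k+1-\epsilon}\,\mathrm{poly}(D)$, which contradicts SETH. ∎

**Remark 2.** For two players, the cubic cost comes from the equidistant nodes. On a network of bounded degree, the distance matrix can be computed in time $O(n^2)$. Matoušek's dominance algorithm [16] then gives all the numbers $|V_{ab}|$ in time $O(n^{2.69})$. If tied nodes were discarded or shared equally, the existence of an equilibrium could be decided within that time. Under SETH, Theorem 5 rules this out for the diffusion game.

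## VIII. Conclusion

We have shown that the equidistant nodes of a bounded-degree network can produce an arbitrary table of shares. For two players, the degree bound of [6] is asymptotically tight, and the maximum degree $\Delta\ge3$ is the exact threshold for the guaranteed existence of approximate equilibria. Finding a mixed equilibrium is PPAD-complete. Under the randomized SETH, exhaustive search for a pure equilibrium has the optimal exponent on networks of maximum degree three, for every fixed number of players. Under the same hypothesis, a characterization of the networks with a two-player equilibrium, as asked for in [6], cannot be tested in time $O(n^{3-\epsilon})$.

Several questions remain open. Our constructions do not preserve planarity, and we do not know whether planar networks admit two-player approximate equilibria with a factor independent of $\Delta$. For two players on dense networks, a gap remains between the lower bound $n^{3-o(1)}$ and the upper bound $O(n^2|\mathcal E|)$. It would also be of interest to remove the randomness from the reduction in Theorem 5.
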